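# Low-Rank Linear Attention Completes Matrices in $O((n/r)^2+\log\kappa)$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lutz, Gangrade, Daneshmand and Saligrama extracted a matrix-completion rule, EAGLE, from trained linear transformers. Their main theorem gives accuracy $\varepsilon$ in $O(\log\kappa+\log\log(1/\varepsilon))$ iterations, provided attention has full rank $n$. For rank $r<n$ they predict, without proof, that the $\log\kappa$ term is multiplied by $n/r$. We extend their theorem to every $r$ and show that this factor can be avoided. A block version of EAGLE, identical to the original when $r=n$, needs

$$\tfrac12m^2+O\big(\log\kappa+m\log m+m\log\log(\kappa/\varepsilon)\big),\qquad m=\lceil n/r\rceil,$$

iterations. At polynomial accuracy, rank $n/\sqrt{\log\kappa}$ therefore preserves the order of the original iteration count, and saves a factor $\log\kappa$ in arithmetic. We also prove that the term $\frac12m^2$ is optimal, including its constant, even for randomized weights that adapt to earlier layers.

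## 1 Introduction

The forward pass of a linear transformer is a sequence of matrix products, and its weights can sometimes be read as a numerical method. Lutz et al. (2025) did this for the task of filling in a hidden block of a matrix. The method they found, EAGLE, conditions the visible data by Newton–Schulz steps while it updates the prediction. Their Theorem 1 proves second-order convergence after $O(\log\kappa)$ steps, where $\kappa$ is the condition number.

That theorem lets one attention head act on all $n$ columns at once. Practical heads have a smaller rank $r$. For this case Lutz et al. offer experiments and a heuristic iteration count of $(n/r)\log\kappa$, which leaves the following question open.

> *How many iterations does a second-order solver need when its attention has rank $r$?*

**Paying for the Condition Number Once.** Suppose that we condition $r$ columns at a time and remove each finished block from the later ones. Any one block may take $\log\kappa$ steps. After a random rotation, however, successive blocks see nearly disjoint parts of the spectrum, so all of them together take only $O(\log\kappa)$ steps, plus a small overhead per block.

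**Paying for Pairs of Blocks.** The real cost of low rank is that each pair of blocks needs a layer of its own. We show that this cost cannot be avoided.

**Summary of Contributions.**

- *Convergence at every attention rank.* Theorem 1 bounds the iteration count with rank and conditioning entering additively. The main theorem of Lutz et al. is the case $r=n$.
- *Less work in the centralized setting.* Corollary 2 keeps $O(\log\kappa)$ iterations and lowers the arithmetic from $O(dn^2\log\kappa)$ to $O(dn^2)$.
- *A sharp leading term.* Theorem 4 matches the constant $\frac12$. It also identifies $n/\sqrt{\log\kappa}$ as the smallest order of rank at which the full-rank iteration count survives.

## 2 Related Work

*Second-order methods in transformers.* The scalar case of EAGLE is the GD$^{++}$ update of von Oswald et al. (2023). Vladymyrov et al. (2024) proved the rate $O(\log\kappa+\log\log(1/\varepsilon))$ for it. Gatmiry et al. (2024) showed that fixed weights need depth $\Omega(\log\kappa)$. These results do not quantify the effect of attention rank. Amsel, Yehudai and Bruna (2024) study rank against the number of heads for a different target function.

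*Conditioning iterations.* Tuned polynomials improve the constants of Newton–Schulz (Chen and Chow, 2014; Amsel et al., 2025; Du and Su, 2026), but apply each step to the whole matrix. Randomized local updates are analysed by Shah and Detherage (2024) and Lutz et al. (2026). Their iteration bounds multiply a dimension factor by a logarithmic measure of conditioning.

*Classical ingredients.* Our schedule is block modified Gram–Schmidt (cf. Björck, 1967), with the orthogonalization of Björck and Bowie (1971) inside each block. Mijić et al. (2024) use panels to reduce the condition numbers met in Cholesky QR. That a random rotation makes QR rank-revealing is due to Demmel, Dumitriu and Holtz (2007). Our Lemma 8 adapts this idea using oversampling, as in Halko, Martinsson and Tropp (2011). We use it to make the Newton–Schulz iteration counts telescope.

*Query lower bounds.* Quadratic bounds are known for exact solution by scalar products (Rabin, 1972), for bilinear queries over finite fields (Childs, Hung and Li, 2021), and for function values of convex quadratics (Dorn et al., 2026). Matrix–vector queries are treated by Braverman et al. (2020) and Dereziński, Epperly and Meyer (2026). From Braverman et al. we take the idea of using the smallest eigenvalue of a Wishart matrix. To match our upper bound, we need the exact leading constant for a richer class of queries.

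## 3 Method

**Block Completion Setup.** We observe $A\in\mathbb R^{d\times n}$, $B\in\mathbb R^{d'\times n}$ and $C\in\mathbb R^{d\times n'}$ from the matrix $X=\begin{bmatrix}A&C\\B&D\end{bmatrix}$. The target is the Nyström estimate

$$\hat D_*=W_*C,\qquad W_*=BA^\dagger .$$

Let $s=\operatorname{rank}A\ge1$. We scale $A$ so that its nonzero singular values satisfy $1\ge\sigma_1\ge\dots\ge\sigma_s\ge1/\kappa$. An estimate $\hat D$ is *$\varepsilon$-accurate* if

$$\|\hat D-\hat D_*\|_F\le\varepsilon\|W_*\|\,\|C\|_F ,$$

where $\|\cdot\|$ is the spectral norm. Rescaling $\varepsilon$ gives the absolute error used by Lutz et al.

An input is *consistent* if $B=W_*A$. This holds in their low-rank model, where $\operatorname{rank}X=\operatorname{rank}A$. It also holds for every input in which $A$ has full column rank.

**Rank-$r$ attention.** The prompt is $Z_0=\begin{bmatrix}A&C\\B&0\end{bmatrix}$. After regrouping its products, the masked layer of Lutz et al. reads

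$$Z_{\ell+1}=Z_\ell+\sum_{h=1}^H Z_\ell W^h_{Q,\ell}\,\Gamma^h_\ell\,W^{h\top}_{P,\ell},\qquad \Gamma^h_\ell=(Z_\ell W^h_{K,\ell})^\top\operatorname{diag}(I_d,0)\,Z_\ell W^h_{V,\ell}.\tag{1}$$

As in their computation-limited regime, $W_Q,W_K$ have $r$ columns and $W_V,W_P$ have $r+n'$ columns. The prediction $D_\ell$ is minus the lower-right block of $Z_\ell$.

**Fixed and adaptive weights.** EAGLE normalizes each step by a spectral norm, so its weights depend on the data. We call weights *adaptive* if they are Borel functions of a random seed and the matrices $\Gamma$ of earlier layers. We also let $W_Q,W_P$ depend on the matrices $\Gamma$ of the current layer. Weights are *fixed* if they depend only on the seed.

## 4 Block Algorithm

**Two kinds of step.** Let $S$ have at most $r$ orthonormal columns. Put $\tilde A=AS$, $\tilde B=BS$ and $\rho=\|\tilde A\|^{-2}$, with $\rho=0$ if $\tilde A=0$. The step $\mathrm{Update}(S)$ is that of EAGLE, with the step sizes of its main theorem:

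$$\begin{aligned}A&\leftarrow A-\tfrac{\rho}{3}\tilde A\tilde A^\top\tilde AS^\top,& C&\leftarrow C-\rho\tilde A\tilde A^\top C,\\ B&\leftarrow B-\tfrac{\rho}{3}\tilde B\tilde A^\top\tilde AS^\top,& D&\leftarrow D+\rho\tilde B\tilde A^\top C.\end{aligned}$$

For a second sketch $S'$ orthogonal to $S$, the step $\mathrm{Transfer}(S,S')$ is

$$A\leftarrow A-\rho\tilde A\tilde A^\top AS'S'^\top,\qquad B\leftarrow B-\rho\tilde B\tilde A^\top AS'S'^\top .$$

Assignments within a step are simultaneous.

Each step is one single-head layer (1), with $W_K=\begin{bmatrix}S\\0\end{bmatrix}$ and $W_Q=\rho W_K$. Update uses $W_V=\operatorname{diag}(S,I)$ and $W_P=-\operatorname{diag}(S/3,I)$. Transfer uses $W_V=-W_P=\operatorname{diag}(S',0)$.

**Algorithm 1 (Block EAGLE).** Given an accuracy $\varepsilon$ and a failure probability $p$, set

$$\theta=\Big(\frac{p}{8\lceil n/r\rceil}\Big)^4,\qquad \delta=\frac{\varepsilon\theta^3}{\kappa^2},\qquad D=0.$$

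1. Draw a Haar orthogonal matrix $R\in\mathbb R^{n\times n}$. Independently draw $k_1$ uniformly from $\{1,\dots,r\}$, except that $k_1=n$ if $r=n$.
2. Put $k_0=0$ and $k_j=\min\{n,\,k_1+(j-1)r\}$. Let $S_j$ consist of columns $k_{j-1}+1,\dots,k_j$ of $R$.
3. For $j=1,2,\dots$, perform *stage $j$*:
   - Call $\mathrm{Transfer}(S_i,S_j)$ for $i=1,\dots,j-1$.
   - Call $\mathrm{Update}(S_j)$ repeatedly. End the stage after a call whose input satisfies $\|I-\rho\tilde A^\top\tilde A\|\le\delta$. On the last block, keep iterating.

Every call counts as one iteration. When $r=n$ there is one block, $R$ cancels, and the algorithm is centralized EAGLE.

## 5 Evaluation of Block EAGLE

Proofs are in Appendix A.

### 5.1 Every attention rank

**Theorem 1.** *Let $1\le r\le n$, $\varepsilon,p\in(0,1/4]$ and $m=\lceil s/r\rceil$. Suppose that the input is consistent or that $r=n$. With probability at least $1-p$, there is*

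$$L\le\frac{m(m+1)}2+6\log_2\kappa+O\Big(m\log\frac{n}{rp}+m\log\log\frac\kappa\varepsilon\Big)$$

*such that $D_\ell$ is $\varepsilon$-accurate for all $\ell\ge L$.*

*For any other input, the same holds with $\kappa^3$ in place of $\kappa$, after $\lceil n/r\rceil^2$ preliminary layers that write into $n$ extra zero columns.*

*Mechanism.* The block seen in stage $j$ has singular values roughly between $\sigma_{k_{j+1}}$ and $\sigma_{k_{j-2}+1}$. These windows cover the spectrum at most three times. Up to a factor polynomial in $n/(rp)$ per block, the condition numbers of the blocks therefore multiply to at most $\kappa^3$.

The algorithm is not told the rank $s$. It uses $\kappa$ only to set $\delta$.

### 5.2 Arithmetic cost and fixed weights

**Corollary 2.** *Let $n\le d$, and let $n',d',p$ be constants. Suppose that $1\le\log\kappa\le n^2$ and $\log\log(1/\varepsilon)=O(\sqrt{\log\kappa})$. Take $r=\lceil n/\sqrt{\log\kappa}\rceil$. On any input, with probability at least $1-p$, the method is $\varepsilon$-accurate after $O(\log\kappa)$ iterations and $O(dn^2)$ arithmetic operations, not counting norm evaluations.*

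*Positioning.* Under the same accounting, centralized EAGLE uses $O(\log\kappa)$ iterations and $O(dn^2\log\kappa)$ operations. Corollary 2 removes the logarithmic factor separating it from QR. The norms are now taken only of matrices of size at most $r\times r$. The condition on $\varepsilon$ includes every polynomial accuracy $\varepsilon=\kappa^{-O(1)}$.

Both the normalization and the stopping test can be removed, at the price of conditioning every block for the worst case.

**Corollary 3.** *Given $s,\kappa,\varepsilon,p$, there is a distribution over fixed single-head weights of rank $r$ and depth*

$$\frac{m(m+1)}2+O\Big(m\log\frac{n\kappa}{rp}+m\log\log\frac1\varepsilon\Big)$$

*that is $\varepsilon$-accurate with probability at least $1-p$ on each consistent input of rank at most $s$.*

### 5.3 Optimality

**Theorem 4.** *Let $n\ge s$ and $d\ge s+1$. Consider a transformer (1) with $L$ layers, $H$ heads, adaptive weights and any number of extra zero columns. Suppose that it is $\varepsilon$-accurate with probability at least $1-p$ on each consistent input of rank $s$ with nonzero singular values in $[1/\kappa,1]$. Then*

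$$LHr(r+n')\ \ge\ \frac{s(s+1)}2-1-60\beta^{1/3}s^2,\qquad \beta=p+\varepsilon^2+\frac{8s^2}{\kappa^2}+e^{-s}.$$

*Mechanism.* A head makes $r(r+n')$ linear measurements of the Gram matrix. The matrices compatible with these measurements form a convex set. Unless its dimension is small, that set has substantial volume near the singular matrices, where the target is typically large.

**Take-away.** Let $s=n<d$, $H=n'=1$, $\kappa=n^2$ and $\varepsilon=1/n$. The results above give the following.

- If $r\to\infty$, $r=o(n/\sqrt{\log n})$ and $p=r/n$, the optimal adaptive depth is $(\frac12+o(1))(n/r)^2$. The same holds for fixed weights when $r=o(n/\log n)$.
- For $p=10^{-7}$, adaptive depth $O(\log\kappa)$ is achievable if and only if $r=\Omega(n/\sqrt{\log\kappa})$.
- For the same $p$, the predicted count $(n/r)\log\kappa$ is beaten when $1\ll n/r\ll\log\kappa$. No choice of weights attains it when $n/r\gg\log\kappa$.

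The upper bounds extend to several heads. Splitting $\Gamma$ into an $h\times h$ array of blocks lets $h^2$ heads of rank $r$ simulate one head of rank $hr$. This agrees with the dependence on $H$ in Theorem 4.

## 6 Conclusions

Second-order convergence does not require full-rank attention. With a random block schedule, the logarithm of the condition number is paid once. The main additional cost is one layer for each pair of blocks, and that cost is asymptotically optimal.

*Limitations.* The analysis assumes exact arithmetic, and we report no experiments. Theorem 1 concerns our schedule, not the i.i.d. sketches of Lutz et al. Its additive $\log\kappa$ term uses normalization and a stopping test, and we do not know whether fixed weights can achieve it. Our lower bound addresses only the quadratic term.

## A Theoretical Analyses

For an $a\times k$ matrix, $\sigma_{\min}$ denotes the $\min(a,k)$-th singular value. We use two published facts about a standard Gaussian matrix $\Xi\in\mathbb R^{a\times k}$.

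**(G1)** $\mathbb E\|\Xi\|\le\sqrt a+\sqrt k$, and $\Pr(\|\Xi\|>\sqrt a+\sqrt k+t)\le e^{-t^2/2}$ for $t\ge0$ (Davidson and Szarek, 2001).

**(G2)** If $a\ge k\ge2$ and $b=a-k+1$, then $\Pr(\|\Xi^\dagger\|\ge t)\le\big(e\sqrt a/(bt)\big)^{b}$ for $t>0$ (Halko et al., 2011, Proposition A.3).

### A.1 Analysis of the Block Iteration

***Useful Definitions.*** From now on $A,B,C$ denote the inputs, and $A_\ell,B_\ell,C_\ell$ the iterates. Write $A=U\Sigma V^\top$ for the compact SVD and put $P=UU^\top$. Let $U_a,V_a,R_a$ be the first $a$ columns of $U,V,R$, and let $\Sigma_a$ be the leading $a\times a$ block of $\Sigma$. Define

$$J=\min\{j:k_j\ge s\}\le m+1,\qquad a_j=\min\{k_{j+1},s\},\qquad \mathcal K_j=\operatorname{col}(AR_{k_j}),\qquad\tau=\theta/\kappa,$$

with $k_{-1}=0$ and $\mathcal K_0=\{0\}$. Our choice of parameters gives $4J\theta\le1$ and $J\delta\le1/\kappa$.

***Reducing the Error to a Product.*** Each Update multiplies $C_\ell$ by a factor $I-\rho\tilde A\tilde A^\top$. Let $\Phi_\ell$ be the product of the factors so far, so that $C_\ell=\Phi_\ell C$.

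**Lemma 5.** *If the input is consistent or $r=n$, then*

$$\|D_\ell-\hat D_*\|_F\le\|\Phi_\ell P\|\,\|W_*\|\,\|C\|_F.$$

*Moreover, $\|\Phi_\ell P\|$ is nonincreasing in $\ell$.*

*Proof.* Write $B=W_*A+E$, where $EA^\top=0$. For a consistent input, $E=0$. If $r=n$, then $SS^\top=I$ and $A_\ell$ is a left multiple of $A$. In both cases $ES\tilde A^\top=0$ at every step. Induction then gives

$$B_\ell=W_*A_\ell+E,\qquad \tilde B\tilde A^\top=W_*\tilde A\tilde A^\top,\qquad D_\ell=W_*(C-C_\ell).$$

Hence $\hat D_*-D_\ell=W_*P\Phi_\ell C$. The columns of $\tilde A$ stay in $\operatorname{col}(A)$, and $\rho\|\tilde A\|^2\le1$. So each factor is a contraction that commutes with $P$. ∎

***Conditioning One Block.*** Let $Y_j$ be the value of $A_\ell S_j$ after the Transfer calls of stage $j$. Put $\phi(x)=(3x-x^3)/2$.

**Lemma 6.** *Number the Update calls of stage $j$ by $i=0,1,\dots$. Suppose that call $i$ uses $\rho_i=(9/4)^i\rho_0$, where $\rho_0\|Y_j\|^2\le1$. At the input to call $i$, the matrix $\sqrt{\rho_i}\,\tilde A$ has the singular vectors of $Y_j$. Each singular value $\sigma$ of $Y_j$ is replaced by a number $x_i\in[0,1]$, nondecreasing in $i$, with*

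$$1-x_i^2\le\exp(-2^i\rho_0\sigma^2).\tag{2}$$

*The normalization in Algorithm 1 is the case $\rho_0=\|Y_j\|^{-2}$.*

*Proof.* We have $x_0=\sqrt{\rho_0}\,\sigma$ and $x_{i+1}=\frac32x_i(1-x_i^2/3)=\phi(x_i)$. On $[0,1]$ the map $\phi$ is increasing, fixes both endpoints, and satisfies $\phi(x)\ge x$. Also

$$1-\phi(x)^2=(1-x^2)^2\,(1-x^2/4)\le(1-x^2)^2,$$

which yields (2). The last claim follows from $\phi(1)=1$. ∎

Let $F_j$ be the product of the factors applied to $C_\ell$ in stage $j$. Let $M_j=I-\rho\tilde A\tilde A^\top$, evaluated on block $j$ after that stage. This is the factor that Transfer applies to later blocks. Stage $j$ changes no other block, so

$$Y_j=N_{j-1}AS_j,\qquad N_j=M_j\cdots M_1,\qquad N_0=I .$$

By Lemma 6, $F_j$ and $M_j$ are diagonal in the left singular basis of $Y_j$, with eigenvalues in $[0,1]$. Both are the identity on $\operatorname{col}(Y_j)^\perp$. In particular, every $N_j$ is a contraction and $\|Y_j\|\le\sigma_1\le1$.

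If the stopping test has been passed, the eigenvalues of $F_j$ and $M_j$ on $\operatorname{col}(Y_j)$ lie in $[0,\delta]$. Then

$$\|M_jY_j\|\le\delta,\qquad\|F_jY_j\|\le\delta,\qquad\|F_j-M_j\|\le\delta.\tag{3}$$

Finally, induction shows that the ranges of $Y_j$, $M_j-I$, $F_j-I$ and $N_j-I$ lie in $\mathcal K_j$.

***The Effect of the Rotation.*** All the randomness enters through the next lemma.

**Lemma 7.** *With probability at least $1-p$, we have $\sigma_{\min}(V_a^\top R_k)\ge\theta$ for each of the following pairs $(a,k)$:*

1. *$(k_{j-2},k_{j-1})$, for $3\le j\le J$;*
2. *$(a_j,k_j)$, for $1\le j<J$;*
3. *$(s,k_J)$.*

*Proof.* If $k=n$, all singular values of $V_a^\top R_k$ equal one. This settles $r=n$, so assume $r<n$. Put $x=p/(8\lceil n/r\rceil)$.

For a fixed pair, $V_a^\top R_k$ is distributed as an $a\times k$ corner of a Haar matrix. By transposition we may assume $a\ge k$. The corner then has the law of $\Xi'(\Xi^\top\Xi)^{-1/2}$, where $\Xi$ is an $n\times k$ Gaussian matrix and $\Xi'$ consists of its first $a$ rows.

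By (G1) and Markov's inequality, $\|\Xi\|\le2\sqrt n/x$ except with probability $x$. By (G2),

$$\sigma_{\min}(\Xi')\ge\frac{x(a-k+1)}{e\sqrt a}$$

except with probability $x$. For $k=1$ this follows instead from the Chernoff bound $\Pr(\chi_a^2\le ta)\le(et)^{a/2}$, with $t=x^2/e^2$. Therefore

$$\Pr\Big(\sigma_{\min}(V_a^\top R_k)<\frac{x^2(|a-k|+1)}{6n}\Big)\le2x.\tag{4}$$

The overshoot $g=k_1+(J-1)r-s$ is uniform on $\{0,\dots,r-1\}$. Every listed pair with $k<n$ has $|a-k|\in\{r,\,r-g,\,g\}$. Except with probability $2x$, both $g+1$ and $r-g$ are at least $xr$. In that case the threshold in (4) is at least $x^3r/(6n)\ge x^4=\theta$.

There are at most $2J-1\le3m$ pairs. The total failure probability is thus at most $2x+6mx\le p$. ∎

We work on this event for the rest of A.1.

**Lemma 8.** *Every stage $j<J$ terminates, and*

$$\sigma_{\min}(Y_j)\ge\sigma_{\min}(AR_{k_j})\ge\theta\sigma_{a_j}\quad(j<J),\qquad\quad\|Y_j\|\le\frac3\theta\,\sigma_{k_{j-2}+1}\quad(j\le J).$$

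*Proof.* Let $j<J$ and $a=a_j$. Since $U_a^\top AR_{k_j}=\Sigma_aV_a^\top R_{k_j}$, part 2 of Lemma 7 gives $\sigma_{\min}(AR_{k_j})\ge\theta\sigma_a$.

The range of $N_{j-1}-I$ lies in $\mathcal K_{j-1}$. So for every $v$ there is a $w$ with

$$Y_jv=AR_{k_{j-1}}w+AS_jv=AR_{k_j}\begin{bmatrix}w\\v\end{bmatrix}.$$

This proves the lower bound. Thus $Y_j$ has full column rank, and the stage terminates by (2).

For $i\le j<J$ we have $N_jAS_i=M_j\cdots M_iY_i$. Hence (3) gives

$$\|N_jAR_{k_j}\|\le J\delta.\tag{5}$$

The upper bound is immediate for $j\le2$. For $j\ge3$, put $a=k_{j-2}$ and $k=k_{j-1}$. Since $\|A-U_a\Sigma_aV_a^\top\|=\sigma_{a+1}$, inequality (5) gives

$$\|N_{j-1}U_a\Sigma_a\,V_a^\top R_k\|\le J\delta+\sigma_{a+1}\le2\sigma_{a+1}.$$

By part 1 of Lemma 7, $V_a^\top R_k$ has a right inverse of norm at most $1/\theta$. Therefore

$$\|Y_j\|\le\|N_{j-1}A\|\le2\sigma_{a+1}/\theta+\sigma_{a+1}\le3\sigma_{a+1}/\theta.\qquad∎$$

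***The Block that Exhausts the Rank.*** Stage $J$ needs a separate argument, because $Y_J$ may be singular or nearly so. For $j\le J$, set

$$\kappa_j=\frac{3\sigma_{k_{j-2}+1}}{\theta^2\sigma_{a_j}},\qquad t_j=1+\big\lceil\log_2\big(\kappa_j^2\ln(1/\delta)\big)\big\rceil .$$

By Lemmas 6 and 8, each stage $j<J$ makes at most $t_j$ Update calls.

**Lemma 9.** *Once stage $J$ has ended or has made $t_J$ Update calls, $\|\Phi_\ell P\|\le\varepsilon$.*

*Proof.* Let $P_1$ be the orthogonal projection onto $\mathcal K_{J-1}$, and let $P_2=P-P_1$. For $i<J$, the symmetric matrices $M_i$ and $F_i$ are the identity on $\mathcal K_{J-1}^\perp$. They therefore commute with $P_1$ and $P_2$.

Put $\nu=J\delta/\tau$. From (5) and $\sigma_{\min}(AR_{k_{J-1}})\ge\tau$ we obtain

$$\|N_{J-1}P_1\|\le\nu,\qquad\|P_1Y_J\|\le\nu,\qquad P_2Y_J=P_2AS_J.$$

These relations are trivial if $J=1$.

A unit vector $v$ in the range of $P_2$ satisfies $v^\top AR_{k_{J-1}}=0$. Part 3 of Lemma 7 then gives

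$$\|v^\top AS_J\|=\|v^\top U\Sigma V^\top R_{k_J}\|\ge\theta\sigma_s .$$

So $P_2Y_J$ maps onto the range of $P_2$, and its nonzero singular values are at least $\theta\sigma_s\ge\tau$. Consequently the first $\operatorname{rank}P_2$ singular values of $Y_J$ are at least $\theta\sigma_s$. By Weyl's inequality, the others are at most $\nu$.

Let $F$ be the product of the factors applied so far in stage $J$. We claim that $\|FY_J\|\le\max\{\delta,\nu\}=\nu$. If the stage has ended, this follows from (3). Otherwise it has made $t_J$ calls. Since $a_J=s$, inequality (2) shows that $F$ is at most $\delta$ on the first group of singular vectors, and it is at most one on the second. This proves the claim.

It follows that $\|FP_2Y_J\|\le2\nu$, and hence $\|FP_2\|\le2\nu/\tau$. By (3), $\|F_{J-1}\cdots F_1-N_{J-1}\|\le J\delta$. Combining these bounds,

$$\|\Phi_\ell P\|\le\|FP_2\|+\|F_{J-1}\cdots F_1P_1\|\le\frac{2\nu}\tau+\nu+J\delta\le\frac{4J\delta}{\tau^2}=4J\theta\varepsilon\le\varepsilon.\qquad∎$$

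***Telescoping the Iteration Counts.***

*Proof of Theorem 1.* By Lemmas 5 and 9, we may take $L\le\binom J2+\sum_{j\le J}t_j$.

Write each ratio $\sigma_{k_{j-2}+1}/\sigma_{a_j}$ as the product of $\sigma_i/\sigma_{i+1}$ over $k_{j-2}<i<a_j$. If $k_{b-1}<i\le k_b$, the index $i$ occurs only for $j\in\{b-1,b,b+1\}$. Therefore

$$\prod_{j\le J}\kappa_j\le(3/\theta^2)^J\kappa^3 .$$

It follows that

$$L\le\binom J2+6\log_2\kappa+J\Big(6+4\log_2\frac1\theta+\log_2\ln\frac1\delta\Big).$$

Substituting $J\le m+1$ and the values of $\theta$ and $\delta$ proves the first claim.

For an arbitrary input, split $I_n$ into $\lceil n/r\rceil$ column blocks $E_i$ of width at most $r$. For each pair $(i,j)$, one layer adds

$$\begin{bmatrix}A\\B\end{bmatrix}E_i\,(AE_i)^\top AE_j$$

to the $j$-th block of extra columns. Afterwards these columns hold $A'=AA^\top A$ and $B'=BA^\top A=W_*A'$.

The input $(A',B',C)$ is consistent and has rank $s$. Its nonzero singular values lie in $[\kappa^{-3},1]$, and $B'A'^\dagger=W_*$. The first claim applies to it. ∎

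*Proof of Corollary 2.* We have $\lceil n/r\rceil=O(\sqrt{\log\kappa})$. Theorem 1 therefore gives $O(\log\kappa)$ iterations, including the preliminary layers.

Forming $A'$ and $B'$, sampling $R$, and rotating the columns once cost $O(dn^2)$ in total. In the rotated basis each step touches at most two blocks, and costs $O(dr^2)=O(dn^2/\log\kappa)$. ∎

*Proof of Corollary 3.* Run the first $m+1$ stages, or all stages if there are fewer. In each stage, use $\rho_0=1$ in Lemma 6 and make exactly

$$t=1+\big\lceil\log_2\big(\tau^{-2}\ln(1/\delta)\big)\big\rceil$$

Update calls. Use $\rho=(9/4)^t$ in every Transfer. These weights do not depend on the input.

Since $\|Y_j\|\le1$, Lemma 6 applies and all factors remain contractions. Every singular value that must converge in Lemmas 8 and 9 is at least $\tau$. So (2) gives (3) for $j<J$, and gives $\|FY_J\|\le\nu$ in stage $J$. The error analysis is then unchanged, and the depth is at most $\binom{m+1}2+(m+1)t$. ∎

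### A.2 Analysis of the Lower Bound

***From Layers to Measurements.*** By padding with zeros, it suffices to construct inputs with $n=s$, $d=s+1$ and $n'=d'=1$. Put $\Lambda=16s$. For an $s\times s$ matrix $G\succ0$, write $f=(G^{-1})_{11}$. When $f\le\varepsilon^{-2}$, define

$$A=\Lambda^{-1/2}\begin{bmatrix}G^{1/2}\\0\end{bmatrix},\qquad B=\Lambda^{-1/2}e_1^\top,\qquad C=\begin{bmatrix}G^{-1/2}e_1\\ \sqrt{\varepsilon^{-2}-f}\end{bmatrix}.$$

This input is consistent, with $\hat D_*=f$, $\|W_*\|=\sqrt f$ and $\|C\|=1/\varepsilon$. Its singular values lie in $[1/\kappa,1]$ when $\Lambda\kappa^{-2}I\preceq G\preceq\Lambda I$. An $\varepsilon$-accurate prediction $y$ satisfies

$$|y-f|\le\sqrt f.\tag{6}$$

**Lemma 10.** *On these inputs, $y$ is determined by the seed and by $N=LHr(r+n')$ adaptively chosen linear measurements of $G$.*

*Proof.* Equation (1) gives $Z_\ell=Z_0T_\ell$, where

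$$T_0=I,\qquad T_{\ell+1}=T_\ell\Big(I+\sum_hW^h_{Q,\ell}\Gamma^h_\ell W_{P,\ell}^{h\top}\Big).$$

Thus $T_\ell$ is determined by the seed and the earlier matrices $\Gamma$. Given these, each entry of $\Gamma_\ell^h$ is a known linear function of $A^\top A=G/\Lambda$, $A^\top C=e_1/\sqrt\Lambda$ and $C^\top C=\varepsilon^{-2}$. The last two are constants, so one measurement of $G$ determines the entry.

The last row of $Z_0$ is also constant, so $T_L$ determines $y$. ∎

This measurement procedure is defined for every symmetric $G$, whether or not $G$ corresponds to a valid input.

***The Hard Distribution.*** Let $G=\Xi^\top\Xi$, where $\Xi$ is an $(s+1)\times s$ standard Gaussian matrix. Its Wishart density on the positive definite cone is proportional to $e^{-\operatorname{tr}G/2}$. Let $\lambda$ be its least eigenvalue and $z$ a corresponding unit eigenvector with a random sign. We use four facts.

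- Translating the cone by $tI$ gives $\Pr(\lambda\ge t)=e^{-st/2}$.
- The number $1/f$ is the squared distance from the first column of $\Xi$ to the span of the others. It is therefore $\chi^2_2$, and $\Pr(1/f\ge t)=e^{-t/2}$.
- By orthogonal invariance, $z$ is uniform on the sphere and independent of $\lambda$. For $s\ge3$ the density of $z_1$ is at most $\sqrt{s/(2\pi)}$, so $\Pr(|z_1|\le t)\le t\sqrt s$.
- By (G1) with $t=\sqrt{2s}$, we have $\Pr(\|G\|>\Lambda)\le e^{-s}$.

Let $\mathcal B$ be the event that $\|G\|>\Lambda$, or $\lambda<\Lambda/\kappa^2$, or $f>\varepsilon^{-2}$, or (6) fails. These facts and the hypothesis of Theorem 4 give $\Pr(\mathcal B)\le\beta$. By averaging, we fix a seed for which this still holds.

Add $\operatorname{tr}G$ as a first measurement. Orthonormalize the measurement matrices in order, replacing any redundant one by a new direction. This loses no information. The $N+1$ answers, which we call the *transcript*, confine $G$ to an affine space of dimension

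$$q=\frac{s(s+1)}2-N-1\le s^2 .$$

We must show that $q\le60\beta^{1/3}s^2$. We may assume $q\ge1$ and $\beta\le0.01$, which forces $s\ge5$.

Let $K$ be the set of positive semidefinite matrices in this affine space. It is convex, and it is compact because the trace is fixed.

**Lemma 11.** *Given the transcript, $G$ is uniform on $K$. If $K$ contains a matrix $\bar G$ with $\|\bar G\|\le\Lambda$, then for $0<u\le1$,*

$$\Pr\big(\lambda<u/s\ \big|\ \text{transcript}\big)\ge0.96\,\frac{qu}{16s^2}.$$

*Proof.* Complete the measurement matrices to an orthonormal basis of the symmetric matrices, as a Borel function of the transcript. The map sending $G$ to its coordinates in this adaptive basis is a norm-preserving bijection.

If $G$ were standard Gaussian in the space of symmetric matrices, each coordinate would be $\mathcal N(0,1)$ given the earlier ones. So the map preserves Gaussian measure. The Gaussian density depends only on the norm, so the map also preserves Lebesgue measure.

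The conditional law of our Wishart matrix is therefore given by its density restricted to the affine space. That density is constant on $K$, which proves the first claim.

Put $t=u/(s\Lambda)$. Suppose that $G\in K$ and $G\succeq(u/s)I$. Then $G\succeq t\bar G$, so $(G-t\bar G)/(1-t)$ is positive semidefinite. It also lies in the affine space, and hence in $K$. Thus

$$G\in t\bar G+(1-t)K.$$

This set has relative volume $(1-t)^q$ in $K$. Since $qt\le1/16$, we have $1-(1-t)^q\ge1-e^{-qt}\ge0.96\,qt$. ∎

***Concluding the Argument.***

*Proof of Theorem 4.* Let $\mathcal E$ be the event that $y\le2$ and $K$ contains a matrix of norm at most $\Lambda$. It depends only on the transcript.

Outside $\mathcal B$, the inequality $f\le1$ implies $\mathcal E$, by (6). Hence $\Pr(\mathcal E)\ge e^{-1/2}-\beta\ge0.59$, and Lemma 11 gives

$$\Pr(\mathcal E,\ \lambda<u/s)\ge\frac{qu}{30s^2}.$$

On $\mathcal E\setminus\mathcal B$, inequality (6) gives $f-\sqrt f\le2$, so $f\le4$. Since $f\ge z_1^2/\lambda$, the independence of $z$ and $\lambda$ gives

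$$\Pr(\mathcal E,\ \lambda<u/s)\le\beta+\Pr\big(z_1^2\le4u/s\big)\Pr(\lambda<u/s)\le\beta+2\sqrt u\cdot\frac u2 .$$

Take $u=\beta^{2/3}$. The two bounds yield $q\le60\beta^{1/3}s^2$, as required. ∎
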